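# A Short Convergence Proof for Distributed Derivative-free Learning over a Network with Sparse Activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the DOSP-S algorithm of Li, Assaad and Zheng, in which randomly active nodes maximize a global utility from one noisy utility value per time-slot. Its main guarantees are almost sure convergence for strictly concave utilities and a mean square error of order $k^{-1/2}$ for strongly concave ones. We derive both from a single drift inequality for the squared distance to a ball around the optimum. A positive radius gives almost sure convergence, and radius zero gives the rate. The proof covers all admissible step-size exponents and uses no concentration inequality. Its only non-elementary ingredient is that a nonnegative supermartingale converges. The constant in the rate does not grow with the network size when the mean number of active nodes is bounded.

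**Index Terms.** Derivative-free learning, stochastic approximation, random step-sizes, sparse network, convergence analysis.

## I. Introduction

We consider a network whose nodes wake up at random. Each node controls one coordinate of an action vector, and the common goal is to maximize an expected utility whose gradient is unknown. In the DOSP-S algorithm of Li, Assaad and Zheng [1], an active node perturbs its action, estimates the resulting utility, and moves along its perturbation in proportion to that estimate. Three features complicate the analysis:

- the step-sizes are random and differ between nodes;
- the action is projected onto an interval that depends on the current step-size and may exclude the optimum;
- the update is biased, and the biases need not be summable.

### A. Related work

DOSP-S extends the synchronous method of [2]. Its almost sure convergence is Theorem 2 of [1], and its rate is Theorem 4 of [1]. The analysis there occupies eleven appendix sections. It uses Chernoff bounds for the step-sizes and the projection, two applications of Doob's inequality, and two inductions for the rate. The inductions in turn need estimates on consecutive differences of binomially averaged step-sizes. Later work such as [3], [4] treats consensus algorithms, and we know of no other proof of these two theorems.

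The usual short route to almost sure convergence is the argument of Robbins and Siegmund [5]. Applied to the squared distance to the optimum, it asks for summable biases, as in [6]. In the notation below this means $c_1+2c_2>1$, which excludes admissible choices such as $(c_1,c_2)=(0.6,0.1)$. The closest precedent for our way around this restriction is due to Liu, Xie and Zhang [7]. They apply [5] to the squared excess of a process over a fixed level, under an almost sure bound on its increments. The squared distance to a ball is a variant of that device for which second moments suffice.

The other ingredients also have known sources. The Taylor expansion of the update follows [1], [2] and goes back to Spall [8]. Absorbing a cross term into the slack of a projection is standard for stochastic proximal methods [9]. The binomial identity we use is classical [10], and the final induction is of the type introduced by Chung [11].

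### B. Our contribution

We give a self-contained proof of Theorems 2 and 4 of [1], with one short argument for each feature listed above.

First, a single binomial identity compares every averaged step-size with a power of $t_k=1+q_{\mathrm a}k$. We make this comparison before solving any recursion, so differences of averaged step-sizes never appear.

Second, we follow the state before the random projection. A quadratic identity shows that the whole effect of that projection is of the order of a squared step.

Third, we measure the distance to a ball. Outside the ball the gradient eventually dominates the bias, and inside the ball the bias does not enter the linear term. The same inequality then yields both theorems.

Section II states the model and Section III the algorithm. Section IV proves almost sure convergence, Section V proves the rate, and Section VI concludes. Two moment computations are given in the Appendix.

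## II. System Model and Assumptions

### A. Network model

There are $N$ nodes. We write $\delta_{i,k}=1$ if node $i$ is active at time-slot $k$, and $\delta_{i,k}=0$ otherwise. The active nodes form a set $\mathcal N^{(k)}$ of size $n_k$. The feasible set is the box $\mathcal A=\prod_i[a_{i,\min},a_{i,\max}]$, whose longest side has length $R$.

Slot $k$ also has an environment state $\mathbf S_k$, observation noises $\eta_{i,k}$, and indicators $\kappa_{i,j,k}$ that a message from $j$ reaches $i$.

**Assumption 1.** The random objects $\boldsymbol\delta_k,\mathbf S_k,\boldsymbol\eta_k,\boldsymbol\kappa_k$, $k\ge1$, are mutually independent, and the $\mathbf S_k$ have a common law. The $\delta_{i,k}$ are i.i.d. with mean $q_{\mathrm a}\in(0,1]$. Moreover, $\mathbb E\eta_{i,k}=0$, $\mathbb E\eta_{i,k}^2\le\sigma_\eta^2$ and $\mathbb E\kappa_{i,j,k}=q_{\mathrm r}\in(0,1]$.

The mean number of active nodes is $\lambda=Nq_{\mathrm a}$.

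### B. Utility functions

An active node $i$ has a local utility $u_i(\boldsymbol a,\boldsymbol\delta,\mathbf S)$, which does not depend on the actions of inactive nodes. Define

$$
G(\boldsymbol a,\boldsymbol\delta)=\sum_{i:\,\delta_i=1}\mathbb E_{\mathbf S}\,u_i(\boldsymbol a,\boldsymbol\delta,\mathbf S),\qquad F(\boldsymbol a)=\mathbb E_{\boldsymbol\delta}\,G(\boldsymbol a,\boldsymbol\delta).
$$

With $\partial_i=\partial/\partial a_i$, we have $\partial_iG=0$ whenever $\delta_i=0$.

### C. Problem formulation

The aim is to maximize $F$ over $\mathcal A$.

**Assumption 2.** On $\mathcal A$, each $G(\cdot,\boldsymbol\delta)$ is twice differentiable, and

$$
|\partial_i\partial_jG|\le\alpha_G,\qquad \mathbb E_{\mathbf S}\,u_i^2(\boldsymbol a,\boldsymbol\delta,\mathbf S)\le\sigma_u^2\sum_j\delta_j. \tag{1}
$$

**Assumption 3.** $F$ has a maximizer $\boldsymbol a^*$ in the interior of $\mathcal A$, and $(\boldsymbol a-\boldsymbol a^*)^T\nabla F(\boldsymbol a)<0$ for all $\boldsymbol a\in\mathcal A\setminus\{\boldsymbol a^*\}$.

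*Remark 1.* These hypotheses are implied by those used in [1]. The independence in Assumption 1 is used in its Appendices C–E, and Assumption 3 follows from strict concavity. In [1], $u_i$ is $L_{\mathbf S}$-Lipschitz in the active coordinates, and Appendix E there uses the normalization $u_i(\mathbf 0,\cdot,\cdot)=0$. Together these give the moment bound in (1), with $\sigma_u^2=\mathbb E(L_{\mathbf S}^2)\max_i\{a_{i,\min}^2,a_{i,\max}^2\}$.

## III. The DOSP-S Algorithm

### A. Estimation of the global utility

Let $\widehat{\boldsymbol a}_k$ be the action performed at slot $k$. Each active node $j$ observes $\widetilde u_{j,k}=u_j(\widehat{\boldsymbol a}_k,\boldsymbol\delta_k,\mathbf S_k)+\eta_{j,k}$. An active node $i$ then forms

$$
\widetilde f_{i,k}=\sum_{j\in\mathcal N^{(k)}}w_{i,j,k}\,\widetilde u_{j,k},\qquad w_{i,i,k}=1,\quad w_{i,j,k}=\kappa_{i,j,k}/q_{\mathrm r}\ \ (j\ne i).
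$$

**Proposition 1.** For fixed $\widehat{\boldsymbol a}_k$ and $\boldsymbol\delta_k$ with $\delta_{i,k}=1$,

$$
\mathbb E_{\mathbf S,\boldsymbol\eta,\boldsymbol\kappa}\,\widetilde f_{i,k}=G(\widehat{\boldsymbol a}_k,\boldsymbol\delta_k),\qquad
\mathbb E_{\mathbf S,\boldsymbol\eta,\boldsymbol\kappa}\,\widetilde f_{i,k}^{\,2}\le q_{\mathrm r}^{-1}(\sigma_u^2+\sigma_\eta^2)\,n_k^3 .
$$

*Proof.* Each weight is independent of the observations, has mean $1$, and has second moment at most $q_{\mathrm r}^{-1}$. This gives the first claim. For the second, use (1) and $\widetilde f_{i,k}^{\,2}\le n_k\sum_{j\in\mathcal N^{(k)}}w_{i,j,k}^2\widetilde u_{j,k}^2$. ∎

### B. Learning algorithm

At every slot, node $i$ draws a new index $\ell_{i,k}$, as in Algorithm 1 of [1], and a perturbation $\Phi_{i,k}$. Its step-sizes are

$$
\widetilde\beta_{i,k}=\delta_{i,k}\,\beta_0\,\ell_{i,k}^{-c_1},\qquad \widetilde\gamma_{i,k}=\delta_{i,k}\,\gamma_0\,\ell_{i,k}^{-c_2}.
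$$

**Assumption 4.** We have $\beta_0,\gamma_0>0$, $c_1\in(1/2,1)$, $c_2>0$ and $c:=c_1+c_2\le1$. All $\ell_{i,k}$ and $\Phi_{i,k}$ are independent of each other and of the variables in Assumption 1. The variable $\ell_{i,k}-1$ is binomial with parameters $(k-1,q_{\mathrm a})$. Finally, $\mathbb E\Phi_{i,k}=0$, $\mathbb E\Phi_{i,k}^2=\sigma_\Phi^2>0$ and $|\Phi_{i,k}|\le\alpha_\Phi$.

The initial point $\boldsymbol a_1\in\mathcal A$ may be random and may depend on slot 1. We count it among the variables of slot 1, which are independent of later slots. The algorithm is

$$
\widehat a_{i,k}=a_{i,k}+\widetilde\gamma_{i,k}\Phi_{i,k},\qquad
g_{i,k}=\widetilde\beta_{i,k}\Phi_{i,k}\widetilde f_{i,k},\qquad
a_{i,k+1}=\mathrm{Proj}_{i,k+1}(a_{i,k}+g_{i,k}),
$$

where $g_{i,k}=0$ for inactive nodes and

$$
\mathrm{Proj}_{i,k}(v)=\min\big\{\max\{v,\ a_{i,\min}+\alpha_\Phi\widetilde\gamma_{i,k}\},\ a_{i,\max}-\alpha_\Phi\widetilde\gamma_{i,k}\big\}. \tag{2}
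$$

*Remark 2.* The performed actions lie in $\mathcal A$, as intended in [1], when every side of $\mathcal A$ has length at least $2\alpha_\Phi\gamma_0$. For larger $\gamma_0$ the utilities may be evaluated outside $\mathcal A$. Assumption 2 is then understood on a box containing $\mathcal A$ and the performed actions, and the proofs are unchanged.

## IV. Almost Sure Convergence

By (2), $\boldsymbol a_k$ depends on the step-sizes of slot $k$, so it cannot be treated as a constant when we average over them. For $k\ge2$ we therefore let $\boldsymbol x_k$ be the point of $\mathcal A$ nearest to $\boldsymbol a_{k-1}+\boldsymbol g_{k-1}$. It is determined by slots $1,\dots,k-1$, and we write $\mathbb E_k$ for the expectation given those slots. The map (2) is constant on $(-\infty,a_{i,\min}]$ and on $[a_{i,\max},\infty)$, and it moves any point between these rays by at most $\alpha_\Phi\widetilde\gamma_{i,k}$. Hence

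$$
a_{i,k}=\mathrm{Proj}_{i,k}(x_{i,k}),\qquad |a_{i,k}-x_{i,k}|\le\alpha_\Phi\widetilde\gamma_{i,k}. \tag{3}
$$

Let $2\rho>0$ be the distance from $\boldsymbol a^*$ to the boundary of $\mathcal A$, and fix $\varepsilon\in[0,\rho]$. Let $\boldsymbol z_k$ be the point nearest to $\boldsymbol x_k$ in the closed Euclidean ball of radius $\varepsilon$ around $\boldsymbol a^*$. We study

$$
\boldsymbol y_k=\boldsymbol x_k-\boldsymbol z_k,\qquad d_k=N^{-1}\|\boldsymbol y_k\|^2\le R^2 .
$$

Note that $\boldsymbol y_k$ is a nonnegative multiple of $\boldsymbol x_k-\boldsymbol a^*$.

Below, $C$ denotes a constant that may change from line to line. It depends only on $\beta_0,\gamma_0,c_1,c_2,\alpha_\Phi,\alpha_G,\sigma_u,\sigma_\eta,R,\rho$ and an upper bound on $\lambda$.

We start with a pathwise relation between $d_{k+1}$ and $d_k$, which disposes of the random projection.

**Proposition 2.** For all $k\ge2$,

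$$
d_{k+1}\le d_k+\frac1N\sum_{i=1}^N\Big(2y_{i,k}\,g_{i,k}+2g_{i,k}^2+C\widetilde\beta_{i,k}^2\Big). \tag{4}
$$

*Proof.* The point $\boldsymbol z_k$ lies both in the ball and in $\mathcal A$, so

$$
Nd_{k+1}\le\|\boldsymbol x_{k+1}-\boldsymbol z_k\|^2\le\|\boldsymbol a_k+\boldsymbol g_k-\boldsymbol z_k\|^2 .
$$

Fix a coordinate, drop the indices, and put $p=a-x$. Then $a-z=y+p$, and

$$
(a+g-z)^2=y^2+2yg+2g^2+2p(a-z)-(p-g)^2 .
$$

It remains to show that $p(a-z)\le C\widetilde\beta^2$.

If $\alpha_\Phi\widetilde\gamma\le\rho$, then $a$ is the projection of $x$ onto an interval containing $z$, so $p(a-z)\le0$. Otherwise the node is active and $\ell<(\alpha_\Phi\gamma_0/\rho)^{1/c_2}$. In that case $\widetilde\beta$ exceeds a positive constant, while $p(a-z)\le\alpha_\Phi\gamma_0(R+\alpha_\Phi\gamma_0)$ by (3). ∎

The next two lemmas control the terms of (4). Recall that $t_k=1+q_{\mathrm a}k$.

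**Lemma 1.** For $0\le r\le2$, we have $t_k^{-r}\le\mathbb E\,\ell_{i,k}^{-r}\le6\,t_k^{-r}$.

*Proof.* See Appendix A. ∎

**Lemma 2.** Let $\theta_k=\sigma_\Phi^2\beta_0\gamma_0\,\mathbb E\,\ell_{1,k}^{-c}$. For all $i$ and all $k\ge2$,

$$
\big|\mathbb E_k\,g_{i,k}-\theta_k\,\partial_iF(\boldsymbol x_k)\big|\le Cq_{\mathrm a}t_k^{-c-c_2},\qquad
\mathbb E_k\,g_{i,k}^2\le Cq_{\mathrm a}q_{\mathrm r}^{-1}t_k^{-2c_1}.
$$

*Proof.* See Appendix B. ∎

Now apply $\mathbb E_k$ to (4). We use Lemma 2, the bound $\mathbb E\widetilde\beta_{i,k}^2\le Cq_{\mathrm a}t_k^{-2c_1}$ from Lemma 1, and $N^{-1}\sum_i|y_{i,k}|\le\sqrt{d_k}$. Since $\boldsymbol y_k^T\nabla F(\boldsymbol x_k)\le0$ by Assumption 3, we may replace $\theta_k$ by its lower bound from Lemma 1. This gives the drift inequality

$$
\mathbb E_kd_{k+1}\le d_k+t_k^{-c}\Big(\frac{2\sigma_\Phi^2\beta_0\gamma_0}{N}\,\boldsymbol y_k^T\nabla F(\boldsymbol x_k)+Cq_{\mathrm a}t_k^{-c_2}\sqrt{d_k}\Big)+e_k, \tag{5}
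$$

where $e_k=Cq_{\mathrm a}q_{\mathrm r}^{-1}t_k^{-2c_1}$ is summable because $c_1>1/2$.

**Theorem 1.** Under Assumptions 1–4, $\boldsymbol a_k\to\boldsymbol a^*$ almost surely.

*Proof.* Take $\varepsilon\in(0,\rho]$. The function $(\boldsymbol x-\boldsymbol a^*)^T\nabla F(\boldsymbol x)/\|\boldsymbol x-\boldsymbol a^*\|$ is continuous and negative on the compact set $\{\boldsymbol x\in\mathcal A:\|\boldsymbol x-\boldsymbol a^*\|\ge\varepsilon\}$. When $\boldsymbol x_k$ is outside this set, $\boldsymbol y_k=\mathbf 0$. The first term in the parentheses of (5) is therefore at most $-2m\sqrt{d_k}$, for some deterministic $m>0$. Choose $K\ge2$ with $Cq_{\mathrm a}t_K^{-c_2}\le m$. Then

$$
\mathbb E_kd_{k+1}\le d_k-m\,t_k^{-c}\sqrt{d_k}+e_k,\qquad k\ge K .
$$

Equivalently,

$$
M_k=d_k+m\sum_{j=K}^{k-1}t_j^{-c}\sqrt{d_j}+\sum_{j\ge k}e_j
$$

is a nonnegative supermartingale. Every nonnegative supermartingale converges almost surely to a finite limit [12]. On that event the middle sum, which is nondecreasing and at most $M_k$, converges, and so $d_k$ converges. Its limit is $0$ because $\sum_jt_j^{-c}=\infty$.

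Thus $\limsup_k\|\boldsymbol x_k-\boldsymbol a^*\|\le\varepsilon$ almost surely. Letting $\varepsilon\to0$ along a sequence gives $\boldsymbol x_k\to\boldsymbol a^*$ almost surely. Finally, $\mathbb E\sum_k\ell_{i,k}^{-2}<\infty$ by Lemma 1. Hence $\widetilde\gamma_{i,k}\to0$ almost surely, and (3) gives $\boldsymbol a_k\to\boldsymbol a^*$. ∎

## V. Convergence Rate

We now bound $D_k=N^{-1}\mathbb E\|\boldsymbol a_k-\boldsymbol a^*\|^2$ under the strong concavity condition of [1].

**Assumption 5.** There is $\alpha_F>0$ such that $(\boldsymbol a-\boldsymbol a^*)^T\nabla F(\boldsymbol a)\le-\alpha_F\|\boldsymbol a-\boldsymbol a^*\|^2$ on $\mathcal A$.

Put $s=\min\{2c_2,\,c_1-c_2\}$. The two entries are positive and sum to $c\le1$. Hence $0<s\le1/2$, with $s=1/2$ exactly when $(c_1,c_2)=(3/4,1/4)$.

**Theorem 2.** Suppose that Assumptions 1–5 hold and that $\beta_0\gamma_0\ge q_{\mathrm a}/(\sigma_\Phi^2\alpha_F)$. Then there is a constant $\Xi$, depending on the same quantities as $C$, such that

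$$
D_k\le\Xi\,q_{\mathrm r}^{-1}\,(1+q_{\mathrm a}k)^{-\min\{2c_2,\,c_1-c_2\}}\qquad\text{for all }k\ge1. \tag{6}
$$

In particular, $D_k\le\Xi\,q_{\mathrm r}^{-1}(q_{\mathrm a}k)^{-1/2}$ when $(c_1,c_2)=(3/4,1/4)$.

*Proof.* Take $\varepsilon=0$, so that $\boldsymbol y_k=\boldsymbol x_k-\boldsymbol a^*$, and put $h_k=q_{\mathrm a}t_k^{-c}\le1$. The first term in the parentheses of (5) is at most $-2q_{\mathrm a}d_k$. Since $Ct_k^{-c_2}\sqrt{d_k}\le d_k+C^2t_k^{-2c_2}/4$, we obtain

$$
\mathbb Ed_{k+1}\le(1-h_k)\,\mathbb Ed_k+C_1h_k\,q_{\mathrm r}^{-1}t_k^{-s},\qquad C_1=C+C^2/4. \tag{7}
$$

Let $v_k=\Xi_0\,q_{\mathrm r}^{-1}t_k^{-s}$ with $\Xi_0=2\max\{C_1,R^2\}$. We claim that $\mathbb Ed_k\le v_k$ for all $k\ge2$. For $k=2$ this holds because $d_2\le R^2$ and $t_2^{s}\le\sqrt3<2$. If it holds for $k$, then (7) and Bernoulli's inequality give

$$
\mathbb Ed_{k+1}\le\Big(1-\frac{h_k}2\Big)v_k\le\Big(1-\frac{sq_{\mathrm a}}{t_k}\Big)v_k\le\Big(1+\frac{q_{\mathrm a}}{t_k}\Big)^{-s}v_k=v_{k+1}. \tag{8}
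$$

By (3) and Lemma 1, $D_k\le2v_k+12\alpha_\Phi^2\gamma_0^2\,t_k^{-2c_2}$ for $k\ge2$. Also $D_1\le R^2\le v_1$. This proves (6) with $\Xi=2\Xi_0+12\alpha_\Phi^2\gamma_0^2$. ∎

*Remark 3.* The condition on $\beta_0\gamma_0$ makes explicit the requirement in [1] that this product be large. It can be relaxed by starting the induction later. Put $\mu=2\sigma_\Phi^2\alpha_F\beta_0\gamma_0/q_{\mathrm a}$, and suppose only that $c<1$ or $\mu>s$. Choose $0<\nu'<\nu<\mu$, with $\nu'>s$ if $c=1$. Young's inequality gives (7) with $1-\nu h_k$ in place of $1-h_k$ and a different $C_1$. For all $k$ from some $K\ge2$ on, we have $\nu h_k\le1$ and $\nu'h_k\ge sq_{\mathrm a}/t_k$. With $\Xi_0=\max\{C_1/(\nu-\nu'),\,R^2t_K^s\}$, the claim is trivial for $k\le K$, and (8) holds for $k\ge K$ with $\nu'h_k$ in place of $h_k/2$. So (6) remains true, with $\Xi$ now depending on $\mu$ as well.

## VI. Conclusion

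Both convergence guarantees of DOSP-S follow from the drift inequality (5). The random step-sizes enter through one inverse binomial moment, and the random projection through one quadratic identity. Almost sure convergence then needs a single supermartingale, and the rate a single induction.

## Appendix

### A. Proof of Lemma 1

Write $\ell=\ell_{i,k}$ and $q=q_{\mathrm a}$. The lower bound is Jensen's inequality, since $\mathbb E\ell\le t_k$. For the upper bound, the identity $\binom{k-1}{j}\frac{1}{(j+1)(j+2)}=\binom{k+1}{j+2}\frac1{k(k+1)}$ gives

$$
\mathbb E\,\ell^{-2}\le\mathbb E\frac{2}{\ell(\ell+1)}=\frac{2}{q^2k(k+1)}\sum_{j=0}^{k-1}\binom{k+1}{j+2}q^{j+2}(1-q)^{k-1-j}\le\frac{2}{(qk)^2}.
$$

As $\ell\ge1$ and $t_k^2\le2+2(qk)^2$, it follows that $\mathbb E(t_k/\ell)^2\le6$. By Jensen's inequality, $\mathbb E(t_k/\ell)^r\le6^{r/2}\le6$. ∎

### B. Proof of Lemma 2

We drop the index $k$ from the random variables. Given $\delta_i=1$, the number $b=n-1$ of other active nodes is binomial with parameters $(N-1,q_{\mathrm a})$, so its $j$th factorial moment is at most $\lambda^j$. Since $n^3=1+7b+6b(b-1)+b(b-1)(b-2)$,

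$$
\mathbb E(\delta_in^3)\le q_{\mathrm a}(1+7\lambda+6\lambda^2+\lambda^3)\le Cq_{\mathrm a}. \tag{9}
$$

The action $\widehat{\boldsymbol a}$ is a function of $(\boldsymbol x,\boldsymbol\delta,\boldsymbol\ell,\boldsymbol\Phi)$. We may therefore average first over $(\mathbf S,\boldsymbol\eta,\boldsymbol\kappa)$ by Proposition 1, which gives

$$
\mathbb E_k\,g_i=\mathbb E_k\big(\widetilde\beta_i\Phi_i\,G(\widehat{\boldsymbol a},\boldsymbol\delta)\big),\qquad
\mathbb E_k\,g_i^2\le Cq_{\mathrm r}^{-1}\,\mathbb E(\delta_in^3)\,\mathbb E\,\ell_i^{-2c_1}.
$$

The second moment bound now follows from (9) and Lemma 1.

For the mean, we expand $G$ around $\boldsymbol x$. By (3), $|\widehat a_j-x_j|\le2\alpha_\Phi\widetilde\gamma_j$. Taylor's theorem, (1) and the Cauchy–Schwarz inequality give

$$
G(\widehat{\boldsymbol a},\boldsymbol\delta)=G(\boldsymbol x,\boldsymbol\delta)+\sum_j\big(a_j-x_j+\widetilde\gamma_j\Phi_j\big)\,\partial_jG(\boldsymbol x,\boldsymbol\delta)+\zeta,\qquad
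|\zeta|\le2\alpha_G\alpha_\Phi^2\,n\sum_j\widetilde\gamma_j^2 .
$$

Multiply by $\widetilde\beta_i\Phi_i$ and average over $\boldsymbol\Phi$, on which $\boldsymbol a$ does not depend. Apart from the remainder, the only surviving term is

$$
\sigma_\Phi^2\,\widetilde\beta_i\widetilde\gamma_i\,\partial_iG(\boldsymbol x,\boldsymbol\delta)=\sigma_\Phi^2\beta_0\gamma_0\,\ell_i^{-c}\,\partial_iG(\boldsymbol x,\boldsymbol\delta),
$$

where we used that $\partial_iG=0$ when $\delta_i=0$. Since $\ell_i$, $\boldsymbol\delta$ and the past are independent, the conditional mean of this term is $\theta_k\,\partial_iF(\boldsymbol x)$.

For the remainder, put $r=c_1+2c_2=c+c_2<2$. Then $\ell_i^{-c_1}\ell_j^{-2c_2}\le\ell_i^{-r}+\ell_j^{-r}$ for all $j$, including $j=i$. By Lemma 1 and (9),

$$
\mathbb E_k\big|\widetilde\beta_i\Phi_i\zeta\big|\le C\sum_j\mathbb E(\delta_i\delta_jn)\,\mathbb E\big(\ell_i^{-r}+\ell_j^{-r}\big)\le C\,t_k^{-r}\,\mathbb E(\delta_in^2)\le Cq_{\mathrm a}t_k^{-c-c_2}. \qquad∎
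$$

## References

[1] W. Li, M. Assaad, and S. Zheng, "Distributed derivative-free learning method for stochastic optimization over a network with sparse activity," arXiv:2104.09387, 2021.

[2] W. Li and M. Assaad, "Distributed stochastic optimization in networks with low informational exchange," arXiv:1807.11190, 2018.

[3] W. Li and M. Assaad, "Distributed zeroth-order stochastic optimization in time-varying networks," arXiv:2105.12597, 2021.

[4] E. Mhanna and M. Assaad, "Zero-order one-point estimate with distributed stochastic gradient-tracking technique," arXiv:2210.05618, 2022.

[5] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971, pp. 233–257.

[6] M. Bravo, D. S. Leslie, and P. Mertikopoulos, "Bandit learning in concave $N$-person games," arXiv:1810.01925, 2018.

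[7] X. Liu, Z. Xie, and S. Zhang, "Extensions of Robbins-Siegmund theorem with applications in reinforcement learning," arXiv:2509.26442, 2025.

[8] J. C. Spall, "A one-measurement form of simultaneous perturbation stochastic approximation," *Automatica*, vol. 33, pp. 109–112, 1997.

[9] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, pp. 1574–1609, 2009.

[10] M. T. Chao and W. E. Strawderman, "Negative moments of positive random variables," *J. Amer. Statist. Assoc.*, vol. 67, pp. 429–431, 1972.

[11] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, pp. 463–483, 1954.

[12] J. L. Doob, *Stochastic Processes*. Wiley, 1953, ch. VII.
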